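\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bg{\mathbf{g}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bI{\mathbf{I}}
\newcommand\bM{\mathbf{M}}
\newcommand\bR{\mathbf{R}}
\newcommand\one{\mathbf{1}}
\newcommand\zero{\mathbf{0}}
\newcommand\bDelta{\boldsymbol{\Delta}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bpsi{\boldsymbol{\psi}}
\newcommand\mcA{\mathcal{A}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcD{\mathcal{D}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcQ{\mathcal{Q}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcU{\mathcal{U}}
\newcommand\mcW{\mathcal{W}}
\newcommand\sB{\mathsf{B}}
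\newcommand\sH{\mathsf{H}}
\newcommand\sJ{\mathsf{J}}
\newcommand\sK{\mathsf{K}}
\newcommand\Trand{T_{\mathrm{rand}}}
\newcommand\Tfix{T_{\mathrm{fix}}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{Two or Three Inverter Probing Actions\\ Identify a Radial Distribution Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topology and line resistances of a radial feeder can be learned by perturbing inverter injections at its leaf buses and recording the voltage response. Existing guarantees ask for one probing action per inverter. Under the same linearized grid model, this work shows that the number of actions need not grow with the feeder, and finds its exact minimum. If all buses are metered, two actions, one of them random, identify any given feeder with probability one, and one action does not. If only the probing buses are metered, almost every choice of three actions identifies the reduced form of all radial feeders simultaneously, whatever their resistances and hidden buses, and two actions do not. The latter result rests on a linear independence property of pairs of laminar set families. The known full-rank condition is shown to be necessary when one fixed design has to locate metered non-probing buses in every feeder. For random actions, two algorithms recover the feeder in quadratic time and come with explicit guarantees under bounded measurement errors.
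\end{abstract}

\section{Introduction}\label{sec:intro}
Distribution feeders are reconfigured often, and utility records of their connectivity and impedances tend to be incomplete. Smart inverters offer a way of learning this information on demand. The operator commands a brief change of injections, termed a \emph{probing action}, and reads the change in voltages. Since loads are assumed to stay put in the meantime, the experiment should be short. This work determines how few actions it can contain.

Many topology learning schemes use passively collected data. Voltage covariances at all buses are processed in~\cite{Bolognani}, and voltage and injection statistics at terminal buses in~\cite{Park}; see~\cite{Tutorial} for a survey. Secondary circuits have been estimated by pairing meters through regression and merging them from the bottom up~\cite{Short,Peppanen}. Other works count snapshots under complete metering. Sparse recovery learns random trees from logarithmically many snapshots with Gaussian voltages~\cite{Li}. Reference~\cite{Rin} proves that an arbitrary network with $N+1$ buses requires $N$ phasor snapshots, while one snapshot yields the admittances of a tree whose lines are given. In numerical linear algebra, hierarchically semiseparable matrices of fixed rank are recovered from a constant number of matrix-vector products, provided the hierarchy is known~\cite{Halikias}. For a feeder, the hierarchy is the unknown.

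Inverter probing for topology identification is due to Cavraro and Kekatos~\cite{CK1}. Their main result~\cite[Th.~1]{CK1} states that a radial feeder is identifiable if \emph{c1)} all its leaves are among the $C$ probing buses; \emph{c2)} all buses are metered; and \emph{c3)} the matrix of probing actions has rank $C$. In~\cite{CK2}, they give graph algorithms and show that a reduced feeder can be found without \emph{c2)}. A mixed-integer estimator follows in~\cite{Taheri}. All these guarantees, as well as their account in~\cite{Tutorial}, rely on \emph{c3)} and thus on at least $C$ actions. Condition \emph{c1)} cannot be dropped, because the line feeding a non-probing leaf carries no probing flow.

The contribution of this work is threefold. First, \emph{c3)} is replaced by two actions, which is optimal (Theorem~\ref{th:full}). Second, when \emph{c2)} is dropped too, three actions are shown to be necessary and sufficient for finding the reduced feeder (Theorem~\ref{th:partial}). Here a single triplet of actions serves all feeders, with no genericity assumption on resistances. Third, for random actions both counts are attained by efficient algorithms that tolerate noise (Propositions~\ref{pro:alg1} and~\ref{pro:alg2}). Table~\ref{tbl:summary} compares the counts. The price is that inverters act simultaneously. As in~\cite{CK1,CK2}, the grid model is linearized and all actions are chosen before any data are seen.

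\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Number of Probing Actions for $C\geq 3$ Probing Buses. The Last Two Columns Are Exact Minima.}
\label{tbl:summary}\centering
\begin{tabular}{|l|c|c|c|}
\hline
Metered buses & \cite{CK1,CK2} & Random & Fixed\\
\hline
All, with $C<N$ & $C$ & $2$ & $C$\\
All, with $C=N$ & $C$ & $2$ & $2$\\
Probing buses only & $C$ & $3$ & $3$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:full} and~\ref{sec:partial} treat complete and partial voltage data, and Section~\ref{sec:conclusions} lists open questions. Proofs not given in the text are in the appendix.

As for \emph{notation}, vectors and matrices are boldface, sets are calligraphic, and families of sets are sans serif. Vector $\one_\mcS$ is the indicator of $\mcS$, and $\be_k:=\one_{\{k\}}$. For $k\notin\mcS$, we abbreviate $\mcS\cup\{k\}$ as $\mcS+k$. A property holds for \emph{generic} matrices if it holds outside the zero set of a nonzero polynomial, and so almost everywhere. Finitely many generic properties hold simultaneously for generic matrices.

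\section{Modeling Preliminaries}\label{sec:model}

\subsection{Trees and laminar families}
A \emph{feeder} $\mcG$ is a tree on the buses $\mcN:=\{0,\ldots,N\}$, rooted at the substation $0$, with positive line resistances. Bus $n\neq0$ has parent $\pi_n$, and the line $(\pi_n,n)$ has resistance $r_n$. The ancestors and descendants of $n$ form the sets $\mcA_n$ and $\mcD_n$, both of which contain $n$. A \emph{leaf} is a bus with no children. Symbol $r_{\min}$ denotes any positive lower bound on the line resistances.

The probing buses are numbered as $\mcC:=\{1,\ldots,C\}$, and those downstream of bus $n$ form the set $\mcS_n:=\mcD_n\cap\mcC$. A feeder is \emph{leaf-probed} if all its leaves lie in $\mcC$, that is, if no $\mcS_n$ is empty. A family of nonempty sets is \emph{laminar} if any two of its members are disjoint or nested. The nonempty sets $\mcS_n$ form a laminar family.

\subsection{Power flow model}
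In the linearized model of~\cite{CK1}, a unit increase in the active injection at bus $m$ raises the voltage magnitude at bus $n$ by
\begin{equation}\label{eq:R}
R_{nm}:=\sum_{k\in(\mcA_n\cap\mcA_m)\setminus\{0\}}r_k .
\end{equation}
Let $\bR_\mcC$ collect these numbers for $n\in\mcN$ and $m\in\mcC$, and let $\bR_{\mcC\mcC}$ collect them for $n,m\in\mcC$.

\begin{lemma}\label{le:R}
For any buses $n$, $k$, and $j$ of a feeder:
\begin{enumerate}
\item[i)] $R_{nk}\geq\min\{R_{nj},R_{kj}\}$;
\item[ii)] if $R_{nj}\neq R_{kj}$, then $|R_{nj}-R_{kj}|\geq r_{\min}$; and
\item[iii)] if $k\notin\mcA_n$ and $j\in\mcD_k$, then $R_{kj}-R_{nj}\geq r_{\min}$.
\end{enumerate}
\end{lemma}

All three claims hold because $\mcA_n\cap\mcA_j$ and $\mcA_k\cap\mcA_j$ are initial segments of the path from $0$ to $j$. The shorter one lies in $\mcA_n\cap\mcA_k$, and under the hypothesis of iii) only the second one contains $k$. The next lemma restates \cite[Th.~1]{CK1} and \cite[Lemma~3]{Taheri}. A short proof is included for completeness.

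\begin{lemma}\label{le:known}
If $\mcG$ is leaf-probed, the rows of $\bR_\mcC$ are distinct, and no other feeder on $\mcN$ has the same $\bR_\mcC$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:R} and Lemma~\ref{le:R}-iii), a leaf-probed feeder has $k\in\mcA_n$ if and only if $R_{kj}\leq R_{nj}$ for all $j\in\mcC$. Hence the rows are distinct and determine the tree, and then $r_n=\max_{j\in\mcC}(R_{nj}-R_{\pi_nj})$. A feeder that is not leaf-probed cannot have the same matrix, since a non-probing leaf and its parent have equal rows.
\end{IEEEproof}

\section{Topology Identification with Complete Data}\label{sec:full}
A \emph{design} is a matrix $\bDelta\in\mathbb{R}^{C\times T}$ whose columns are the $T$ probing actions. We work with its rows $\bd_m^\top$, and write $\bd(\mcS):=\sum_{m\in\mcS}\bd_m$. The $T$ voltage deviations at bus $n$ form the vector $\bv_n:=\sum_{m\in\mcC}R_{nm}\bd_m$. Then $\bv_0=\zero$, and \eqref{eq:R} gives
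\begin{equation}\label{eq:ohm}
\bv_n-\bv_{\pi_n}=r_n\,\bd(\mcS_n),\qquad n\neq 0.
\end{equation}

\subsection{Problem formulation}
In this section the operator knows $\bDelta$ and all $\bv_n$, that is, the matrix $\bR_\mcC\bDelta$. The design \emph{identifies} $\mcG$ if no other feeder on $\mcN$, leaf-probed or not, yields the same data. This is the notion used in~\cite{CK1}. Two counts are of interest:
\begin{itemize}
\item $\Trand$ is the least $T$ for which some random design identifies each leaf-probed feeder with probability one;
\item $\Tfix$ is the least $T$ for which one fixed design identifies all leaf-probed feeders.
\end{itemize}
Neither design may depend on the feeder. Clearly $\Trand\leq\Tfix$, and \cite[Th.~1]{CK1} gives $\Tfix\leq C$.

The following random design will be used. Fix amplitudes $a_m\geq a_{\min}>0$, such as the inverter ratings, and set
\begin{equation}\label{eq:design}
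\bd_m=a_m\begin{bmatrix}1\\ \bxi_m\end{bmatrix},\qquad m\in\mcC
\end{equation}
where the $\bxi_m$ are independent and uniform on $[-1,1]^{T-1}$. Split $\bv_n$ into its first entry $x_n=\sum_mR_{nm}a_m$, which is not random, and the rest $\by_n=\sum_mR_{nm}a_m\bxi_m$. For nonempty $\mcS\subseteq\mcC$, define
\begin{equation*}
a(\mcS):=\sum_{m\in\mcS}a_m,\qquad
\bs(\mcS):=\frac{1}{a(\mcS)}\sum_{m\in\mcS}a_m\bxi_m
\end{equation*}
and note that $\|\bs(\mcS)\|_\infty\leq1$. If $c\neq0$ is a constant and $\bw$ is independent of $\bxi_j$, conditioning on $\bw$ shows that
\begin{equation}\label{eq:small}
\Pr\big(\|c\,\bxi_j+\bw\|_\infty\leq\tau\big)\leq(\tau/|c|)^{T-1},\qquad\tau\geq0.
\end{equation}

\subsection{Identifiability analysis}
Two obstructions, shown in the appendix, delimit what can be achieved.

\begin{lemma}\label{le:one}
For $N\geq C\geq2$, there are two leaf-probed feeders such that every design with $T=1$ fails to identify at least one of them.
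\end{lemma}

\begin{lemma}\label{le:rank}
If $N>C$ and $\rank(\bDelta)<C$, there are two distinct leaf-probed feeders with the same $\bR_\mcC\bDelta$.
\end{lemma}

The feeders of Lemma~\ref{le:rank} are tuned to the design. A random design escapes them, as the first main result shows.

\begin{theorem}\label{th:full}
Let $N\geq C\geq2$, and let all buses be metered.
\begin{enumerate}
\item[i)] For every leaf-probed feeder, the design \eqref{eq:design} with $T=2$ identifies it with probability one. Moreover, $\Trand=2$.
\item[ii)] If $C=N$, then with probability one the same design identifies all feeders simultaneously, and $\Tfix=2$.
\item[iii)] If $C<N$, a design identifies all leaf-probed feeders if and only if $\rank(\bDelta)=C$. Hence $\Tfix=C$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{le:one} gives $\Tfix\geq\Trand\geq2$.

For i), fix a leaf-probed $\mcG$. The rows of $\bR_\mcC$ are distinct, so \eqref{eq:small} with $\tau=0$ shows that $\by_0,\ldots,\by_N$ are almost surely distinct. This excludes every competitor with a non-probing leaf, since by \eqref{eq:ohm} such a leaf has the voltages of its parent. A leaf-probed competitor $\mcG'$ that reproduces the response to the first action must have $r_n'=(x_n-x_{\pi_n'})/a(\mcS_n')$. There is thus at most one such competitor per tree, and this finite list does not depend on the $\bxi_m$. Each $\mcG'\neq\mcG$ on the list has $\bR_\mcC'\neq\bR_\mcC$ by Lemma~\ref{le:known}. By \eqref{eq:small}, it reproduces the response to the second action with probability zero.

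For ii), \eqref{eq:small} shows that almost surely $\bs(\mcS)\neq\bs(\mcS')$ for all distinct nonempty $\mcS,\mcS'\subseteq\mcC$. Fix such a design. Consider a set $\mcW\subseteq\mcC$, a bus $b\notin\mcW$, and two weighted trees on $\mcW+b$ rooted at $b$, both satisfying $\bv_n-\bv_{\pi_n}=r_n\bd(\mcD_n)$ for all $n\in\mcW$ with the same voltages. We show by induction on $|\mcW|$ that they coincide, the empty case being trivial. Let $n\in\mcW$ have the smallest $x_n$. Since $x$ increases strictly from parent to child, the parent of $n$ is $b$ in both trees. Therefore $r_n\bd(\mcD_n)=r_n'\bd(\mcD_n')$. Dividing by the first entries gives $\bs(\mcD_n)=\bs(\mcD_n')$, so $\mcD_n=\mcD_n'$ and $r_n=r_n'$. The induction hypothesis now applies to $\mcD_n\setminus\{n\}$ with root $n$, and to $\mcW\setminus\mcD_n$ with root $b$. The case $\mcW=\mcC$ and $b=0$ is the claim.

For iii), a design of rank $C$ reveals $\bR_\mcC$, and Lemma~\ref{le:known} applies. The converse is Lemma~\ref{le:rank}.
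\end{IEEEproof}

Part i) implies \cite[Th.~1]{CK1}, because the response to any two actions can be computed from the response to a design of rank $C$. Part iii) shows that the randomness in i) cannot be avoided when $2<C<N$.

\subsection{Topology identification algorithm}
Suppose now that the operator uses \eqref{eq:design} and reads $\hat\bv_n=(\hat x_n,\hat\by_n)$ with $\hat\bv_0=\zero$ and
\begin{equation}\label{eq:noise}
\|\hat\bv_n-\bv_n\|_\infty\leq\epsilon,\qquad
\kappa:=\frac{\epsilon}{a_{\min}r_{\min}}.
\end{equation}
The errors are otherwise arbitrary and may depend on the design. They should include load drift and linearization error. The latter is expected to be larger when many inverters act together.

By \eqref{eq:ohm}, the parent of $n$ lies on the ray leaving $\bv_n$ in the direction $-\bd(\mcS_n)$. This direction is known once the subtree below $n$ has been built, which suggests \emph{Algorithm~1}. Initialize $\hat\mcS_n:=\{n\}\cap\mcC$, and visit the buses $n\neq0$ by decreasing $\hat x_n$. At bus $n$:
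\begin{enumerate}
\item Find all buses $k$ with $\hat x_k<\hat x_n$ and
\begin{equation}\label{eq:test1}
\big\|\hat\by_n-\hat\by_k-(\hat x_n-\hat x_k)\,\bs(\hat\mcS_n)\big\|_\infty\leq4\epsilon.
\end{equation}
\item Declare the one with the largest $\hat x_k$ to be the parent of $n$.
\item For this $k$, set $\hat r_n:=(\hat x_n-\hat x_k)/a(\hat\mcS_n)$ and replace $\hat\mcS_k$ by $\hat\mcS_k\cup\hat\mcS_n$.
\end{enumerate}
The algorithm takes $O(N^2T)$ arithmetic operations.

\begin{proposition}\label{pro:alg1}
Fix a leaf-probed feeder and $T\geq2$. With probability at least $1-N^2(8\kappa)^{T-1}$ over the design \eqref{eq:design}, and for all errors obeying \eqref{eq:noise}, Algorithm~1 returns the true topology with $|\hat r_n-r_n|\leq2\epsilon/a_{\min}$ for all $n$.
\end{proposition}

Two actions therefore succeed with probability at least $1-\eta$ if $\kappa\leq\eta/(8N^2)$. At the size-independent noise level $\kappa\leq1/16$, any $T\geq1+\log_2(N^2/\eta)$ suffices.

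\begin{example}
Let $N=4$, $C=3$, $a_m=1$, and $(\xi_1,\xi_2,\xi_3)=(1,0,-1)$. Suppose the noiseless data are $\bv_1=(3,2)$, $\bv_2=(4,1)$, $\bv_3=(5,-5)$, and $\bv_4=(2,1)$. The ray of slope $-1$ from $\bv_3$ meets only $\bv_0$. The rays of slope $0$ from $\bv_2$ and of slope $1$ from $\bv_1$ meet only $\bv_4$. Then $\mcS_4=\{1,2\}$, and the ray of slope $1/2$ from $\bv_4$ meets $\bv_0$. Hence $(\pi_1,\ldots,\pi_4)=(4,4,0,0)$ and $(r_1,\ldots,r_4)=(1,2,5,1)$.
\end{example}

\section{Topology Identification with Partial Data}\label{sec:partial}
Inverters sense their own terminal voltages, but other buses may have no real-time meter. This section assumes that only the probing buses are metered. The remaining buses are hidden, and even their number is unknown.

\subsection{Problem formulation}
The data are now $\bR_{\mcC\mcC}\bDelta$. Let $\sH$ be the laminar family of the nonempty sets $\mcS_n$ with $n\neq0$. For $\mcS\in\sH$, let $r(\mcS)$ be the sum of $r_n$ over all $n\neq0$ with $\mcS_n=\mcS$. Then \eqref{eq:R} reads
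\begin{equation}\label{eq:laminar}
\bR_{\mcC\mcC}=\sum_{\mcS\in\sH}r(\mcS)\,\one_\mcS\one_\mcS^\top .
\end{equation}
We call $(\sH,r)$ the \emph{reduced feeder}. It describes a tree with one node per $\mcS\in\sH$. This node hangs by a line of resistance $r(\mcS)$ from the smallest strict superset of $\mcS$ in $\sH$, or from the substation if there is none. Probing bus $m$ is the smallest member containing $m$. In particular, every positively weighted laminar family that contains all singletons comes from a leaf-probed feeder.

For a leaf-probed feeder, reduction merely joins the two lines at each hidden bus with a single child and forgets the names of the other hidden buses. The outcome is the reduced grid of~\cite{CK2} with its connection to the substation. By \eqref{eq:laminar}, no number of actions can reveal more. In this section, a design \emph{identifies} $\mcG$ if every feeder yielding the same $\bR_{\mcC\mcC}\bDelta$ has the same reduced feeder. The counts $\Trand$ and $\Tfix$ are defined accordingly.

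\subsection{Identifiability analysis}
Two competing feeders give two laminar families, whose union need not be laminar. The next lemma, proved in the appendix, finds a bus whose deletion makes at most two pairs of sets in this union coincide.

\begin{lemma}\label{le:pivot}
Let $\sK=\sH\cup\sH'$, where $\sH$ and $\sH'$ are laminar families on $\mcC$, each containing all singletons. There is a $k\in\mcC$ for which
\begin{equation*}
\sJ_k:=\{\mcS\in\sK:~k\notin\mcS,~\mcS+k\in\sK\}
\end{equation*}
has at most two members.
\end{lemma}

The lemma permits an induction in which one probing bus is switched on with a vanishing amplitude. This limiting argument is modeled on Whiteley's proof that vertex splitting preserves the rigidity of frameworks in three dimensions~\cite{Whiteley}.

\begin{proposition}\label{pro:indep}
Let $\sK$ be a union of two laminar families on $\mcC$. For generic $\bDelta\in\mathbb{R}^{C\times3}$, the matrices $\one_\mcS\one_\mcS^\top\bDelta=\one_\mcS\bd(\mcS)^\top$ with $\mcS\in\sK$ are linearly independent.
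\end{proposition}

\begin{IEEEproof}
The Gram determinant of these matrices is a polynomial in $\bDelta$, so it suffices to find one $\bDelta$ that makes them independent. We use induction on $C$. For $C=1$, any $\bd_1\neq\zero$ works.

Let $C\geq2$. Adding singletons preserves laminarity, so assume both families contain them all, and take $k$ from Lemma~\ref{le:pivot}. The family
\begin{equation*}
\sK^-:=\{\mcS\setminus\{k\}:~\mcS\in\sK,~\mcS\neq\{k\}\}
\end{equation*}
is a union of two laminar families on $\mcC\setminus\{k\}$. Choose $\{\bd_m\}_{m\neq k}$ so that
\begin{enumerate}
\item[a)] the matrices $\one_\mcW\bd(\mcW)^\top$, $\mcW\in\sK^-$, are independent; and
\item[b)] the vectors $\bd(\mcW)$, $\mcW\in\sJ_k$, are independent.
\end{enumerate}
Property a) is generic by the induction hypothesis. Property b) is generic because $|\sJ_k|\leq2$ and two distinct nonempty sets have independent indicators. Next pick $\bu\in\mathbb{R}^3$ outside the span of the vectors in b), and put $\bd_k=t\bu$. Define
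\begin{equation*}
\bM_{\{k\}}(t):=\be_k\bu^\top,\quad
\bM_\mcS(t):=\one_\mcS\bd(\mcS)^\top~\text{for}~\mcS\neq\{k\}.
\end{equation*}
For $t\neq0$, these are the matrices of the statement, with one of them rescaled. They are continuous in $t$, so it is enough to prove their independence at $t=0$.

Suppose $\sum_{\mcS\in\sK}c_\mcS\bM_\mcS(0)=\zero$, and set $c_\mcS:=0$ for $\mcS\notin\sK$. The rows other than the $k$-th give
\begin{equation*}
\sum_{\mcW\in\sK^-}(c_\mcW+c_{\mcW+k})\,\one_\mcW\bd(\mcW)^\top=\zero .
\end{equation*}
By a), $c_\mcW+c_{\mcW+k}=0$ for all $\mcW\in\sK^-$. If $\mcW\notin\sJ_k$, only one of $\mcW$ and $\mcW+k$ lies in $\sK$, so both coefficients vanish. The $k$-th row then reduces to
\begin{equation*}
c_{\{k\}}\bu+\sum_{\mcW\in\sJ_k}c_{\mcW+k}\,\bd(\mcW)=\zero .
\end{equation*}
These vectors are independent, so their coefficients vanish. Finally, $c_\mcW=-c_{\mcW+k}=0$ for $\mcW\in\sJ_k$.
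\end{IEEEproof}

The proposition has no slack. For $C\geq3$, the family $\sK$ can have $3C-3$ members, which is exactly the dimension of $\{\bM\bDelta:\bM=\bM^\top\}$ for a $\bDelta$ of rank three. The appendix shows that the positivity of resistances does not save an action either.

\begin{lemma}\label{le:two}
For $C\geq3$, there is a countable collection of leaf-probed feeders such that every design with $T\leq2$ fails to identify at least one of them from partial data.
\end{lemma}

The second main result follows.

\begin{theorem}\label{th:partial}
Let only the probing buses be metered. A generic $\bDelta\in\mathbb{R}^{C\times3}$ has the following property: any two feeders with $\bR_{\mcC\mcC}\bDelta=\bR'_{\mcC\mcC}\bDelta$ have the same reduced feeder, regardless of their resistances and their numbers of hidden buses. Moreover, $\Trand=\Tfix=3$ for all $C\geq3$.
\end{theorem}

\begin{IEEEproof}
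There are finitely many pairs of laminar families on $\mcC$, so a generic $\bDelta$ satisfies Proposition~\ref{pro:indep} for all of them. Let two feeders with reduced forms $(\sH,r)$ and $(\sH',r')$ yield the same data, and extend $r$ and $r'$ by zero. From \eqref{eq:laminar},
\begin{equation*}
\sum_{\mcS\in\sH\cup\sH'}\big(r(\mcS)-r'(\mcS)\big)\,\one_\mcS\bd(\mcS)^\top=\zero .
\end{equation*}
Independence gives $r=r'$, and comparing supports gives $\sH=\sH'$. Hence $\Tfix\leq3$.

If a random design with $T\leq2$ identified each feeder of Lemma~\ref{le:two} with probability one, it would almost surely identify all of these countably many feeders at once. That contradicts the lemma, so $\Trand\geq3$.
\end{IEEEproof}

A guarantee covering all feeders at once is necessarily fragile. If $\bDelta\in[-1,1]^{C\times3}$, the $2^C$ sums $\bd(\mcS)$ lie in $[-C,C]^3$. By pigeonholing, there are disjoint sets $\mcP$ and $\mcQ$, not both empty, with $\|\bd(\mcP)-\bd(\mcQ)\|_\infty=O(C2^{-C/3})$. The feeder matrices $\bI+2\one_\mcP\one_\mcP^\top+2\one_\mcQ\one_\mcQ^\top$ and $\bI+\one_{\mcP\cup\mcQ}\one_{\mcP\cup\mcQ}^\top$ differ by $(\one_\mcP-\one_\mcQ)(\one_\mcP-\one_\mcQ)^\top$, so their data are exponentially close. For a given feeder and a random design, inverse-polynomial accuracy is enough, as shown next.

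\subsection{Reduced feeder algorithm}
Use the design \eqref{eq:design} with $T\geq3$, and assume \eqref{eq:noise} at the probing buses. As in the pairing schemes of~\cite{Short,Peppanen}, groups of buses are merged from the bottom up. To keep errors from accumulating, each group is summarized directly from the readings by
\begin{equation}\label{eq:mu}
\hat\bmu(\mcS):=\frac{1}{a(\mcS)}\sum_{m\in\mcS}a_m(\hat\by_m-\hat x_m\bxi_m).
\end{equation}
\emph{Algorithm~2} maintains a partition of $\mcC$ into blocks.
\begin{enumerate}
\item Start from the singletons, set $\hat\lambda(\{m\}):=\hat x_m$, and queue all pairs of blocks in a fixed order.
\item Remove the first pair $(\mcP,\mcQ)$ from the queue. If both are still blocks, test whether some scalar $\lambda$ satisfies
\begin{equation}\label{eq:test2}
\big\|\hat\bmu(\mcP)-\hat\bmu(\mcQ)-\lambda\big(\bs(\mcQ)-\bs(\mcP)\big)\big\|_\infty\leq4\epsilon .
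\end{equation}
If so, merge them into $\mcU:=\mcP\cup\mcQ$, let $\hat\lambda(\mcU)$ be any such $\lambda$, and queue the pairs of $\mcU$ with all other blocks in a fixed order. Repeat until the queue is empty.
\item For every block $\mcS$ that appeared, let $\mcS^+$ be the block it was merged into, with the convention $\hat\lambda(\mcC^+):=0$. Compute
\begin{equation*}
\hat r(\mcS):=\big(\hat\lambda(\mcS)-\hat\lambda(\mcS^+)\big)/a(\mcS)
\end{equation*}
and output the blocks with $\hat r(\mcS)>r_{\min}/2$.
\end{enumerate}
At most $\binom{C}{2}+\binom{C-1}{2}=(C-1)^2$ pairs are queued, and each test intersects $T-1$ intervals. The total cost is $O(C^2T)$ arithmetic operations.

\begin{proposition}\label{pro:alg2}
Fix a feeder and $T\geq3$. With probability at least $1-C^2(32\kappa)^{T-2}$ over the design \eqref{eq:design}, and for all errors obeying \eqref{eq:noise}, Algorithm~2 outputs $\sH$ with $|\hat r(\mcS)-r(\mcS)|<r_{\min}/2$ for all $\mcS\in\sH$. If $\epsilon=0$, it returns $(\sH,r)$ exactly with probability one.
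\end{proposition}

The bound depends neither on the depth of the feeder nor on the number of hidden buses.

\section{Conclusions}\label{sec:conclusions}
Under the linearized grid model, a leaf-probed radial feeder of any size is identified by two probing actions if all buses are metered. Its reduced form is identified by three actions if only the inverters report voltages. Neither count can be lowered by any design chosen in advance, and with random actions both are attained in quadratic time.

The results are analytical, and their performance on benchmark feeders under the full ac model remains to be tested. The guarantee for Algorithm~2 holds feeder by feeder. It is open whether a polynomial-time algorithm can decode one fixed three-action design for all feeders. Meshed grids and limits on the number of simultaneously active inverters are also left for future work.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{le:one}]
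Arrange the non-probing buses in a path from the substation to a bus $b$, with $b=0$ if $N=C$. In $\mcG_1$, every probing bus is a child of $b$. Feeder $\mcG_2$ differs only in that bus $2$ is a child of bus $1$. All resistances equal one. With $T=1$, the rows of $\bDelta$ are scalars $d_m$. The pair $(v_1-v_b,v_2-v_b)$ equals $(d_1,d_2)$ in $\mcG_1$ and $(d_1+d_2,d_1+2d_2)$ in $\mcG_2$. By \eqref{eq:ohm}, rewiring the lines among $b$, $1$, and $2$ affects no other voltage.

If $d_1d_2=0$, a line of $\mcG_1$ carries no flow and its resistance is undetermined. The same holds for $\mcG_2$ if $d_1+d_2=0$. If $d_1=d_2$, the data of $\mcG_2$ are matched by the topology of $\mcG_1$ with $r_1=2$ and $r_2=3$.

In the remaining case, write $\{1,2\}=\{i,j\}$ so that $|d_i|<|d_j|$ if $d_1d_2>0$, and $|d_i|>|d_j|$ if $d_1d_2<0$. Make $i$ a child of $b$ and $j$ a child of $i$, with
\begin{equation*}
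r_i=\frac{d_i}{d_1+d_2}>0,\qquad r_j=1-\frac{d_i}{d_j}>0 .
\end{equation*}
This feeder matches the data of $\mcG_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:rank}]
Take $\bz\neq\zero$ with $\bz^\top\bDelta=\zero^\top$. We build a leaf-probed tree on $\{0,\ldots,N-1\}$ and obtain two feeders by inserting bus $N$ at two different points inside its lines. Their matrices $\bR_\mcC$ can differ only in row $N$. It suffices to make this difference equal to $\bz^\top$.

Arrange buses $C+1,\ldots,N-1$ in a path from the substation to a bus $b$, with $b=0$ if $N=C+1$. For a nonzero vector $\bw\geq\zero$ indexed by $\mcC$, define the \emph{lateral of} $\bw$ as follows. Let $\omega_1<\cdots<\omega_J$ be the distinct positive entries of $\bw$, and pick a bus $m_j$ with entry $\omega_j$ for each $j$. Form the path $b,m_1,\ldots,m_J$. Place $m_j$ at resistive distance $\omega_j$ from $b$ for $j<J$, and $m_J$ at distance $\omega_J+1$. Make every other bus with entry $\omega_j$ a child of $m_j$. Suppose the remaining probing buses lie on other branches below $b$. Inserting bus $N$ inside a line of the path, at distance $t\leq\omega_J$ from $b$, gives
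\begin{equation}\label{eq:lateral}
R_{Nm}=R_{bb}+\min\{t,w_m\},\qquad m\in\mcC .
\end{equation}

Make the buses with $z_m=0$ children of $b$. If $\bz$ has entries of both signs, attach the laterals of its positive part $\bz^+$ and its negative part $\bz^-$. Insert $N$ either on the first at $t=\|\bz^+\|_\infty$, or on the second at $t=\|\bz^-\|_\infty$. By \eqref{eq:lateral}, the two rows differ by $\bz^+-\bz^-=\bz$.

Otherwise, we may assume $\bz\geq\zero$, with support $\mcS$. Attach the lateral of $\bw:=\bz+\one_\mcS$, and insert $N$ either at $t=\|\bw\|_\infty$ or at $t=1<\omega_1$. The two rows differ by $\bw-\one_\mcS=\bz$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:alg1}]
Assume $8\kappa<1$, as the claim is void otherwise. By \eqref{eq:ohm}, $x_n-x_{\pi_n}\geq a_{\min}r_{\min}>2\epsilon$. Hence $\hat x$ increases strictly from parent to child, and every bus is visited after its children. Define
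\begin{equation*}
\bpsi_{nk}:=\by_n-\by_k-(x_n-x_k)\,\bs(\mcS_n).
\end{equation*}
Equation \eqref{eq:ohm} gives $\bpsi_{n\pi_n}=\zero$. If $\hat\mcS_n=\mcS_n$, the vector in \eqref{eq:test1} is within $4\epsilon$ of $\bpsi_{nk}$ in every entry.

Call $n$ and $k$ unrelated if neither is an ancestor of the other. For such a pair, pick $j\in\mcS_k$. Since $j\notin\mcS_n$, the coefficient of $\bxi_j$ in $\bpsi_{nk}$ is $a_j(R_{nj}-R_{kj})$. Its magnitude is at least $a_{\min}r_{\min}$ by Lemma~\ref{le:R}-iii). By \eqref{eq:small} and a union bound, with probability at least $1-N^2(8\kappa)^{T-1}$ all unrelated pairs have $\|\bpsi_{nk}\|_\infty>8\epsilon$.

On this event, suppose all buses visited before $n$ received their true parents, so that $\hat\mcS_n=\mcS_n$. Bus $\pi_n$ passes \eqref{eq:test1}, and buses unrelated to $n$ fail it. Descendants of $n$ are not candidates, and the other strict ancestors have smaller $\hat x$ than $\pi_n$. Hence $\pi_n$ is selected. The bound on $\hat r_n$ follows from $r_n=(x_n-x_{\pi_n})/a(\mcS_n)$.
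\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:pivot}]
For $\mcS\in\sJ_k$, call $(\mcS,\mcS+k)$ a $k$-pair. It is \emph{pure} if both sets lie in $\sH$ or both lie in $\sH'$, and \emph{mixed} otherwise.

A laminar family contains at most one $k$-pair. Indeed, if it contained two, say $(\mcS,\mcS+k)$ and $(\mcW,\mcW+k)$, the sets $\mcS+k$ and $\mcW+k$ would be nested, so we may take $\mcS\subsetneq\mcW$. Then $\mcW$ and $\mcS+k$ would intersect without being nested. Each $k$ thus has at most two pure pairs, and it remains to find a $k$ with no mixed pair.

If there are no mixed pairs, any $k$ works. Otherwise, take a mixed pair $(\mcS,\mcS+m)$ with $|\mcS|$ smallest over all $m$. Neither set of a mixed pair lies in both families. By symmetry, assume
\begin{equation*}
\mcS\in\sH\setminus\sH',\qquad\mcS+m\in\sH'\setminus\sH .
\end{equation*}
Singletons lie in both families, so $|\mcS|\geq2$. Fix any $k\in\mcS$, and suppose $(\mcW,\mcW+k)$ is mixed. Then $|\mcW|\geq|\mcS|$, and there are two cases.

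\emph{Case 1:} $\mcW\in\sH$ and $\mcW+k\in\sH'$. The members $\mcS+m$ and $\mcW+k$ of $\sH'$ share $k$, so their sizes force $\mcS+m\subseteq\mcW+k$. Hence $\mcW$ contains $m$ and the nonempty set $\mcS\setminus\{k\}$, but not $k$. The members $\mcW$ and $\mcS$ of $\sH$ then intersect without being nested, a contradiction.

\emph{Case 2:} $\mcW\in\sH'$ and $\mcW+k\in\sH$. The members $\mcS$ and $\mcW+k$ of $\sH$ share $k$, so $\mcS\subseteq\mcW+k$. Hence the members $\mcW$ and $\mcS+m$ of $\sH'$ both contain $\mcS\setminus\{k\}$ and are nested. As $k\notin\mcW$, we get $\mcW\subseteq(\mcS+m)\setminus\{k\}$, and $|\mcW|\geq|\mcS|$ forces equality. Thus $\mcS+m=\mcW+k\in\sH$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:two}]
Let $\mcQ:=\{1,2,3\}$. For each two-element set $\mcP\subset\mcQ$ and each rational $t\geq0$, take a leaf-probed feeder whose $\bR_{\mcC\mcC}$ equals
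\begin{equation*}
\bR(\mcP,t):=\bI+\one_\mcQ\one_\mcQ^\top+t\,\one_\mcP\one_\mcP^\top .
\end{equation*}
If $T\leq2$, the first three rows of $\bDelta$ are dependent. So there is a $\bz$ supported on $\mcQ$ with $\|\bz\|_\infty=1$ and $\bz^\top\bDelta=\zero^\top$. Order the three sets $\{i,j\}\subset\mcQ$ as $\mcP_1,\mcP_2,\mcP_3$ so that the products $z_iz_j$ are $p_1\leq p_2\leq p_3$. Choose $\sigma\in(0,1/2]$ for which $t:=\sigma(p_2-p_1)$ is rational, and define
\begin{equation*}
\bR':=\bR(\mcP_1,t)+\sigma\bz\bz^\top .
\end{equation*}
Then $\bR'\neq\bR(\mcP_1,t)$ and $\bR'\bDelta=\bR(\mcP_1,t)\bDelta$.

The off-diagonal entries of $\bR'$ at $\mcP_1$ and $\mcP_2$ both equal $h:=1+\sigma p_2$, and the one at $\mcP_3$ equals $h':=1+\sigma p_3$. Here $1/2\leq h\leq h'\leq3/2$, while the diagonal entries on $\mcQ$ are at least $2$. Therefore $\bR'$ equals $h\one_\mcQ\one_\mcQ^\top+(h'-h)\one_{\mcP_3}\one_{\mcP_3}^\top$ plus a diagonal matrix with positive diagonal. It is thus the matrix of a leaf-probed feeder, whose reduced form differs from that of $\bR(\mcP_1,t)$ by \eqref{eq:laminar}.
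\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:alg2}]
Assume $32\kappa<1$. All bus indices below range over $\mcC$. Call a nonempty $\mcS\subseteq\mcC$ a \emph{module} if, for each $j\notin\mcS$, the entry $R_{ij}$ takes one value $R_{\mcS j}$ for all $i\in\mcS$. Singletons are modules. For disjoint modules $\mcP$ and $\mcQ$, the entry $R_{ij}$ takes one value $R_{\mcP\mcQ}$ on $\mcP\times\mcQ$.

\emph{Step 1: The ideal run.} Any partition of $\mcC$ into two or more modules has two blocks whose union is a module. To see this, pick distinct blocks $\mcP,\mcQ$ maximizing $R_{\mcP\mcQ}$. For any other block $\mcW$, Lemma~\ref{le:R}-i) gives
\begin{equation*}
R_{\mcP\mcW}\geq\min\{R_{\mcP\mcQ},R_{\mcQ\mcW}\}=R_{\mcQ\mcW}
\end{equation*}
and the reverse inequality holds by symmetry.

Define the ideal run of Algorithm~2 by replacing \eqref{eq:test2} with the test that $\mcP\cup\mcQ$ is a module. Every pair of coexisting blocks is queued, so this run ends with the single block $\mcC$. It performs at most $(C-1)^2$ tests and exactly $C-1$ merges, and it depends neither on the $\bxi_m$ nor on the errors.

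\emph{Step 2: The tests.} Let $\bmu(\mcS)$ be the noiseless version of \eqref{eq:mu}, so that $\|\hat\bmu(\mcS)-\bmu(\mcS)\|_\infty\leq2\epsilon$. We have
\begin{equation*}
a(\mcS)\bmu(\mcS)=\sum_{i\in\mcS}\sum_{j}a_ia_jR_{ij}(\bxi_j-\bxi_i).
\end{equation*}
The terms with $j\in\mcS$ cancel, because $R_{ij}=R_{ji}$. For a module this leaves $\bmu(\mcS)=\sum_{j\notin\mcS}a_jR_{\mcS j}(\bxi_j-\bs(\mcS))$.

Take a pair $(\mcP,\mcQ)$ tested in the ideal run, and write $\mcU:=\mcP\cup\mcQ$ and $\bg:=\bs(\mcQ)-\bs(\mcP)$. Then
\begin{align}
\bmu(\mcP)-\bmu(\mcQ)={}&R_{\mcP\mcQ}\,a(\mcU)\,\bg
+\sum_{j\notin\mcU}a_jR_{\mcP j}\big(\bxi_j-\bs(\mcP)\big)\nonumber\\
&-\sum_{j\notin\mcU}a_jR_{\mcQ j}\big(\bxi_j-\bs(\mcQ)\big).\label{eq:mudiff}
\end{align}
If $\mcU$ is a module, \eqref{eq:mudiff} equals $\lambda(\mcU)\bg$ with
\begin{equation}\label{eq:lambda}
\lambda(\mcU):=h(\mcU)\,a(\mcU)+\sum_{j\notin\mcU}a_jR_{\mcU j}
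\end{equation}
and $h(\mcU):=R_{\mcP\mcQ}$. Hence $\lambda=\lambda(\mcU)$ passes \eqref{eq:test2}.

If $\mcU$ is not a module, some $j\notin\mcU$ has $R_{\mcP j}\neq R_{\mcQ j}$. By Lemma~\ref{le:R}-ii), \eqref{eq:mudiff} has the form $c\,\bxi_j+\bw$ with $|c|\geq a_{\min}r_{\min}$, where $\bw$ and $\bg$ do not involve $\bxi_j$. Passing \eqref{eq:test2} requires that $\bu:=c\,\bxi_j+\bw-\lambda\bg$ has $\|\bu\|_\infty\leq8\epsilon$ for some $\lambda$.

Condition on all $\bxi_m$ with $m\neq j$. Almost surely $\bg\neq\zero$; let $g_\ell$ be an entry of largest magnitude. For $i\neq\ell$, the quantity $u_i-(g_i/g_\ell)u_\ell$ is free of $\lambda$ and must be at most $16\epsilon$ in magnitude. Given the $\ell$-th entry of $\bxi_j$, this confines each of its other $T-2$ entries to an interval of length at most $32\kappa$. So the probability that some admissible errors make this pair pass is at most $(16\kappa)^{T-2}$.

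\emph{Step 3: The merges.} Consider a merge of the ideal run, and name its blocks so that $a(\mcP)\leq a(\mcQ)$. For $i\in\mcP$, the coefficient of $\bxi_i$ in $\bg$ has magnitude $a_i/a(\mcP)$. By \eqref{eq:small}, the inequality
\begin{equation*}
\|\bg\|_\infty>\frac{32\epsilon}{r_{\min}\,a(\mcP)}
\end{equation*}
fails with probability at most $(32\kappa)^{T-1}$. Both $\hat\lambda(\mcU)$ and $\lambda(\mcU)$ satisfy \eqref{eq:test2}, so $|\hat\lambda(\mcU)-\lambda(\mcU)|\,\|\bg\|_\infty\leq8\epsilon$. When the inequality holds, it follows that
\begin{equation}\label{eq:lambdaerr}
|\hat\lambda(\mcU)-\lambda(\mcU)|<\frac{r_{\min}}{4}\min\{a(\mcP),a(\mcQ)\}.
\end{equation}
The bad events of Steps 2 and 3 have total probability at most
\begin{equation*}
(C-1)^2(16\kappa)^{T-2}+(C-1)(32\kappa)^{T-1}\leq C^2(32\kappa)^{T-2}.
\end{equation*}
Outside them, the actual run agrees with the ideal one test by test, and \eqref{eq:lambdaerr} holds at every merge.

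\emph{Step 4: The output.} Let $\sB$ be the laminar family of all blocks of the ideal run. Put $h(\{m\}):=R_{mm}$, so that \eqref{eq:lambda} gives $\lambda(\{m\})=x_m$. Put also $h(\mcC^+):=0$ and $\lambda(\mcC^+):=0$. For $\mcS\in\sB$, we have $R_{\mcS j}=h(\mcS^+)$ for $j\in\mcS^+\setminus\mcS$, and $R_{\mcS j}=R_{\mcS^+j}$ for $j\notin\mcS^+$. Hence \eqref{eq:lambda} yields
\begin{equation*}
c(\mcS):=\frac{\lambda(\mcS)-\lambda(\mcS^+)}{a(\mcS)}=h(\mcS)-h(\mcS^+).
\end{equation*}
The sum of $c(\mcS)$ over the blocks containing $i$ and $j$ telescopes to the value of $h$ at the smallest such block, which is $R_{ij}$. Thus $\bR_{\mcC\mcC}=\sum_{\mcS\in\sB}c(\mcS)\one_\mcS\one_\mcS^\top$. By Proposition~\ref{pro:indep}, the matrices $\one_\mcS\one_\mcS^\top$ with $\mcS\in\sB\cup\sH$ are independent. Comparing with \eqref{eq:laminar} shows that $\sH\subseteq\sB$, that $c(\mcS)=r(\mcS)\geq r_{\min}$ on $\sH$, and that $c(\mcS)=0$ on $\sB\setminus\sH$.

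By \eqref{eq:lambdaerr}, and by $\epsilon<a_{\min}r_{\min}/4$ for singletons, the errors in $\hat\lambda(\mcS)$ and $\hat\lambda(\mcS^+)$ are both below $r_{\min}a(\mcS)/4$. Therefore $|\hat r(\mcS)-c(\mcS)|<r_{\min}/2$, and the threshold keeps exactly $\sH$. If $\epsilon=0$, all these errors vanish.
\end{IEEEproof}

\end{document}
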